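\documentclass[10pt]{article}
\usepackage[a4paper,margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\tr}{tr}
\newcommand{\eps}{\varepsilon}
\newcommand{\id}{\mathrm{id}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}

\title{Optimal Training-Set Size for\\ Neighbor-Informed Quantum Error Mitigation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learning-based quantum error mitigation spends much of its hardware time on training circuits. Chen et al.\ proved that neighbor-informed learning (NIL) with $N$ neighbor circuits comes within $\eps$ of the mean squared error of the best $\ell_1$-bounded linear estimator after $\cO(\ln N/\eps^2)$ Clifford training circuits. In this work we introduce \emph{surrogate-assisted training}, which changes only the classical post-processing and needs $\cO(\Lambda\ln(NG)/\eps)$ training circuits at the same order of shots per circuit. Here $G$ is the number of noise locations and $\Lambda\ge1$ bounds their total strength. The noise channels are arbitrary and unknown, and the best estimator need not be accurate. For strong noise the method retains the earlier guarantee.

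We also prove a matching lower bound. With $N_s$ shots per circuit, $N\ge\eps^{-3}$ and $G\le N^2$, the optimal size of a 2-design training set is
\[
\Theta\Bigl(\frac{\ln N}{\eps}\,\min\Bigl\{\Lambda+\frac1{N_s\eps},\ \frac1\eps\Bigr\}\Bigr).
\]
In contrast, Lasso regression and every other method that sees only features and labels need $\Omega(\ln N/\eps^2)$ circuits, even for $\Lambda=1$ and without shot noise. Our post-processing takes polynomial time for local Pauli noise, and quasi-polynomial time for general local noise of bounded total strength.
\end{abstract}

\section{Introduction}

Quantum processors without full error correction return biased expectation values. Quantum error mitigation (QEM) reduces the bias by running additional circuits and combining their outputs classically. Zero-noise extrapolation (ZNE) combines runs at several noise levels, and probabilistic error cancellation combines runs with inserted gates~\cite{temme,li}. Both derive the coefficients of the combination from assumptions about the noise. Learning-based methods instead fit them on circuits whose ideal outputs can be computed classically~\cite{czarnik,strikis,lowe}.

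Chen, Cheng, Gao, Lin, Zhang, Wei and Ji~\cite{nil} unified these methods as neighbor-informed learning (NIL), in which the ideal output of a parameterized circuit is predicted by a linear combination of the noisy outputs of $N$ related circuits. They showed that training at random Clifford angles reproduces the mean squared error (MSE) at uniformly random angles. Their main quantitative theorem \cite[Theorems 2 and 8]{nil} states that $\cO(\ln N/\eps^2)$ training circuits bring Lasso regression within $\eps$ of the optimal MSE. The MSEs of practical interest are very small, so the exponent of $1/\eps$ dominates this bound. Their simulations suggest the much milder scaling $\ln N/\sqrt\eps$ \cite[Appendix C.2]{nil}.

This gap raises a basic question: \textit{how many training circuits does NIL really need, and how does the answer depend on the noise?} We answer it up to a constant factor. For noise of bounded total strength the exponent of $1/\eps$ is exactly one. As the noise grows, the cost rises linearly with its strength until it meets the bound of Ref.~\cite{nil}.

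The improvement comes from information that Lasso regression discards, namely the angles of each training circuit. We use them to learn a classical surrogate of every noisy neighbor circuit. The surrogates can be evaluated on many circuits that are never executed, and the hardware data only have to correct their small errors. This correction is unbiased even if the surrogates are wrong, so the method keeps the old guarantee for every noise model.

Furthermore, we prove that this extra information is necessary. No regression method that works only with the table of features and labels can improve on $\ln N/\eps^2$. We state the results informally in the main text and give the formal statements and proofs in the Appendix.

\section{Surrogate-Assisted Neighbor-Informed Learning}

\paragraph{General framework.}
Let $y(\theta)$ be the ideal expectation value of an observable $O$ on a circuit $C(\theta)$. Let $X_1,\dots,X_N$ be the values measured on its neighbor circuits with $N_s$ shots each. NIL seeks coefficients $c$ with $\|c\|_1\le\gamma$ that minimize
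\[
L(c)=\E\Bigl(\sum_{j=1}^N c_jX_j-y(\theta)\Bigr)^2,
\]
where the angles are independent and uniform in $[0,2\pi)$. We call a feasible $c$ \emph{$\eps$-optimal} if $L(c)$ exceeds the constrained minimum by at most $\eps$. A \emph{2-design training set} of size $T$ consists of $T$ circuits whose angles are drawn uniformly from $\{0,\pi/2,\pi,3\pi/2\}$, together with their features $X_j$ and labels $y$.

\paragraph{Noise strength.}
In our main model, unknown channels $\cN_1,\dots,\cN_G$ act at $G$ locations, each on at most two qubits. They may be coherent or non-unital, and they may differ between neighbors. The number $\Lambda\ge1$ is an upper bound on $\sum_i\|\cN_i-\id\|_\diamond$. For Pauli noise this sum is twice the expected number of faults in one run. The sampling overhead of QEM generally grows exponentially with this quantity, so moderate $\Lambda$ is the regime in which QEM is used.

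\paragraph{Surrogate-assisted training method.}
The loss $L$ depends only on the second moments of the vector $X=(y,X_1,\dots,X_N)$. For any classically computable vector function $g(\theta)$,
\begin{equation}\label{eq:cv}
\E[XX^\top]=\E[XX^\top-gg^\top]+\E[gg^\top].
\end{equation}
The last term needs no quantum hardware. The first term on the right has small variance when $g$ predicts $X$ well. We learn $g$ by multiplicative weights over a dictionary of ideal circuits with inserted faults. Apart from shot noise and logarithmic factors, the average squared prediction error over $T$ circuits is $\cO(\Lambda^2/T)$. Averaging the first term over the same circuits then leaves an error of order $\sqrt{(\Lambda^2/T)/T}=\Lambda/T$, in place of the usual $1/\sqrt T$. The procedure is given in Appendix~\ref{app:method}.

\section{Mathematical Characterizations}

In this section $\gamma$ and the failure probability are constants.

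\paragraph{Size of the training set.}
Ref.~\cite[Appendix C.2]{nil} takes $N_s$ of order $1/\eps$, so that shot noise does not dominate the MSE. With that choice we obtain a quadratic improvement in $\eps$.

\begin{theorem}[informal]\label{thm:inf1}
For $N_s=\Omega(1/\eps)$, surrogate-assisted training returns an $\eps$-optimal estimator from $\cO(\Lambda\ln(NG)/\eps)$ training circuits. For every noise model and every $N_s$, it needs no more than $\cO(\ln N/\eps^2)$.
\end{theorem}

A direct expansion of coherent noise into Pauli faults would lose a factor $e^{\cO(\Lambda)}$. We avoid this by writing each weak channel as a rarely applied map that is close to a channel. The proof is in Appendix~\ref{app:upper}, which also treats correlated and non-Markovian noise.

\paragraph{Provable optimality.}
The dependence on $\eps$, $N$, $\Lambda$ and $N_s$ is simultaneously optimal.

\begin{theorem}[informal]\label{thm:inf2}
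For $N\ge\eps^{-3}$ and $G\le N^2$, the smallest 2-design training set with which some learner finds an $\eps$-optimal estimator on every instance has size
\[
\Theta\Bigl(\frac{\ln N}{\eps}\,\min\Bigl\{\Lambda+\frac1{N_s\eps},\ \frac1\eps\Bigr\}\Bigr).
\]
\end{theorem}

The bound $\Omega(\ln N/\eps)$ already holds for one qubit with independent bit flips and weight-1 Pauli neighbors. Hence the empirical scaling $\ln N/\sqrt\eps$ cannot be a general guarantee. The proof is in Appendix~\ref{app:lower}.

\paragraph{Limitation of Lasso training.}
Call a learner \emph{angle-blind} if it receives the features and labels of the training circuits but not their angles. This covers linear regression, Lasso regression and any other method that processes the same table.

\begin{theorem}[informal]\label{thm:inf3}
For $N\ge\eps^{-3}$, every angle-blind learner needs $\Omega(\ln N/\eps^2)$ training circuits, even when $\Lambda=1$ and there is no shot noise.
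\end{theorem}

Thus the analysis in Ref.~\cite{nil} is tight for its algorithm, and Theorem~\ref{thm:inf1} cannot follow from a sharper generalization bound for Lasso. The proof is in Appendix~\ref{app:blind}.

\section{Comparison with Earlier Work}

Table~\ref{tab} lists the guarantees. To our knowledge, the bound of Ref.~\cite{nil} was the best one available that is logarithmic in $N$ and places no condition on the optimal MSE. It has the rate of convex aggregation, which is optimal for generic data~\cite{tsybakov}. General regression theory gives the exponent one in two situations: when a factor $N$ is acceptable~\cite{lecue}, and, up to logarithms, when the optimal MSE is already $\cO(\eps)$~\cite{srebro}. Our bound needs neither.

\begin{table}[h]
\centering\small
\begin{tabular}{llll}
\toprule
Result & Noise & Training circuits & Classical time\\
\midrule
Ref.~\cite{nil} & arbitrary & $\ln N/\eps^2$ & polynomial\\
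Theorem~\ref{thm:upper} & arbitrary local channels & $\Lambda\ln N/\eps$ & $G^{\cO(\Lambda^2+\ln T)}\cdot\mathrm{poly}$\\
Theorem~\ref{thm:pauli} & local Pauli channels & $\Lambda\ln N/\eps$ & polynomial\\
Corollary~\ref{cor:corr} & correlated Pauli faults & $\sqrt\Lambda\,\ln N/\eps$ & not analyzed\\
Corollary~\ref{cor:corr} & shared quantum environment & $e^{\cO(\Lambda)}\ln N/\eps$ & not analyzed\\
\bottomrule
\end{tabular}
\caption{Sufficient training-set sizes up to constants, for $N_s=\Omega(1/\eps)$ and $G\le\mathrm{poly}(N)$.}\label{tab}
\end{table}

Within QEM, the closest idea is due to Zhang et al.~\cite{tenl}. They fit a sparse Pauli--Lindblad model to Clifford circuits and observe that it can generate training features classically. Their main theorem assumes exact agreement on the whole Clifford family, and they study the effect of the number of circuits numerically. Liao et al.~\cite{liao} use classical surrogates to lower the measurement cost of ZNE. Refs.~\cite{perez,scavino} give other theoretical analyses of Clifford data regression.

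Several of our tools are borrowed. Equation~\eqref{eq:cv} is the method of control variates, as used with learned predictors in~\cite{leluc,ppi}. The update rule and its entropy analysis are those of exponentiated gradient~\cite{kw,hkw}. Raza et al.~\cite{raza} applied multiplicative weights to mixtures of known quantum channels. For general $G$-gate circuits their mistake bound is nearly linear in $G$, whereas we need a bound of order $\Lambda^2\ln G$. Trading many weak operations for a few stronger random ones is an idea from randomized Hamiltonian simulation~\cite{campbell,granet}. Our lower bound adapts the multiscale encoding of Do Ba, Indyk, Price and Woodruff~\cite{doba}.

\section{Scalability to Large Circuits}

If $O$ is an average of local terms, $\Lambda$ only has to bound the noise in the backward light cone of each term. For an energy density measured after a lattice circuit of fixed depth, $\Lambda$ is therefore independent of the number of qubits at a fixed error rate per gate.

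The simulations of Ref.~\cite{nil} use local depolarizing noise and measure commuting groups of Pauli terms. In that setting our method runs in polynomial time (Appendix~\ref{app:cost}). If the neighbors are noiseless Pauli insertions, a sign identity from \cite[Appendix F]{nil} also removes the need to execute them during training. The device then runs $\cO(\Lambda\ln(NG)/\eps)$ distinct circuits per measurement setting, compared with $\cO(N\ln N/\eps^2)$ in \cite[Appendix C.2]{nil}.

\section{Discussions}

We have determined the optimal size of a 2-design training set for NIL as a function of the accuracy, the number of neighbors, the noise strength and the number of shots. Reaching it requires using the description of each training circuit, and no additional hardware capability.

Several questions remain. We do not know whether the optimal size can be reached in polynomial time for non-Pauli noise. The lower bounds fix $\gamma=2$, so the dependence on $\gamma$ may be improvable. Training circuits chosen with knowledge of the neighbors, or adaptively, might reduce the factor $\Lambda$. Finally, our constants are large and we report no numerical experiments, so the gain at present-day circuit sizes remains to be measured.

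\appendix
\section*{\centering Supplemental Material}

\section{Implementation Details of Surrogate-Assisted Training}\label{app:method}

\subsection{Circuits, Data and Noise}

We work in the model of Ref.~\cite{nil}. The input state, the circuit $C(\theta)$ and its ideal neighbors $C_1(\theta),\dots,C_N(\theta)$ are known. Each circuit consists of fixed gates and Pauli rotations, and uses each of the angles $\theta_1,\dots,\theta_m$ at most once. The noise may depend on the neighbor but not on $\theta$, and different runs are independent.

We write $O=\sum_a w_aO_a$, where the $w_a>0$ sum to one and $\|O_a\|\le1$. With a single term this is just the normalization $\|O\|\le1$. An arbitrary observable is covered by replacing $\eps$ with $\eps/\|O\|^2$.

Let $x_j(\theta)$ be the noisy expectation value of neighbor $j$. Its empirical mean $X_j$ lies in $[-1,1]$. Given $\theta$, it has mean $x_j(\theta)$ and variance at most $1/N_s$. We allow $N_s=\infty$. Put
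\[
X_0=y(\theta),\qquad M=\E[XX^\top],\qquad \bar c=(-1,c),\qquad\text{so that}\quad L(c)=\bar c^\top M\bar c .
\]

Let $\Theta=\{0,\pi/2,\pi,3\pi/2\}^m$. The 2-design property \cite[Lemmas 1 and 2, Corollary 2]{nil} says that $M$ is the same for $\theta$ uniform on $[0,2\pi)^m$ and for $\theta$ uniform on $\Theta$. Indeed, each outcome probability is a trigonometric polynomial of degree at most one in each angle. Hence $\E[X_jX_{j'}\mid\theta]$ has degree at most two in each angle, and the four-point average integrates it exactly. From now on $\theta$ is uniform on $\Theta$.

\begin{definition}
The noise is \emph{local of strength $\Lambda$}, where $\Lambda\ge1$, if in each neighbor it consists of channels $\cN_i$ at no more than $G$ known locations ($G\ge2$), each acting on at most two qubits, and if for every $a$ the numbers $\lambda_i=\|\cN_i-\id\|_\diamond$ sum to at most $\Lambda$ over the backward light cone of $O_a$. Noise locations count as gates when light cones are formed.
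\end{definition}

\subsection{Dictionaries and the Learning Algorithm}

\begin{definition}
A \emph{dictionary of scale $B\ge1$} consists of a finite indexed family of functions $f:\Theta\to[-B,B]$, a prior distribution $\pi$ on the family, and a nondecreasing 1-Lipschitz \emph{link} $\psi_\theta:\mathbb R\to[-1,1]$ for each $\theta$. For a distribution $\nu$ on the family, put $u_\nu=\sum_f\nu(f)f$. The dictionary \emph{represents $x$ at cost $H$} if some $\nu$ satisfies
\[
\KL(\nu\|\pi)\le H\qquad\text{and}\qquad |x(\theta)-\psi_\theta(u_\nu(\theta))|\le 1/T\quad\text{for all }\theta\in\Theta .
\]
\end{definition}

Unless stated otherwise, the link clips its argument to $[-1,1]$. The dictionaries below are built from the ideal circuits, the noise locations, $\Lambda$ and $T$. They do not depend on the noise channels. We write $\|\cdot\|_{\max}$ for the largest absolute entry of a matrix.

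\begin{algorithm}[h]
\textbf{Input:} a 2-design training set $(\theta^{(t)},X^{(t)})_{t\le T}$, and a dictionary of scale $B$ for each neighbor\\
\textbf{Output:} coefficients $\hat c$ and a matrix $\widetilde M$
\begin{algorithmic}[1]
\State Set $\nu_{1,j}$ to the prior of dictionary $j$, for $j=1,\dots,N$.
\For{$t=1,\dots,T$}
\State Define $g_t=(g_{t,0},\dots,g_{t,N})$ by $g_{t,0}=y$ and $g_{t,j}(\theta)=\psi_{j,\theta}(u_{\nu_{t,j}}(\theta))$.
\State Draw fresh uniform points $\vartheta_1,\dots,\vartheta_T\in\Theta$. These circuits are not executed.
\State $W_t\gets X^{(t)}X^{(t)\top}-g_t(\theta^{(t)})g_t(\theta^{(t)})^\top+\frac1T\sum_{s=1}^Tg_t(\vartheta_s)g_t(\vartheta_s)^\top$
\State For each $j$, set $\xi_{t,j}=X^{(t)}_j-g_{t,j}(\theta^{(t)})$ and $\nu_{t+1,j}(f)\propto\nu_{t,j}(f)\exp\bigl(\xi_{t,j}f(\theta^{(t)})/B^2\bigr)$.
\EndFor
\State Let $\widetilde M$ be a positive semidefinite matrix nearest to $\widehat M=\frac1T\sum_tW_t$ in $\|\cdot\|_{\max}$.
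\State Let $\hat c$ minimize $\bar c^\top\widetilde M\bar c$ subject to $\|c\|_1\le\gamma$.
\end{algorithmic}
\caption{Surrogate-assisted training}\label{alg}
\end{algorithm}

\section{Upper Bound on the Size of the Training Set}\label{app:upper}

Throughout, $\eps,\delta\in(0,1)$, the letter $K$ denotes a sufficiently large absolute constant, and
\[
R=\frac{(1+\gamma)^2}{\eps},\qquad \ell=\ln\frac{3(N+1)^2}{\delta}.
\]
We write $\E_t$ for expectation conditional on the rounds before $t$. Put $\Delta_{t,j}=\E_t\xi_{t,j}^2\le4$ and $\Delta_{t,0}=0$.

\subsection{From Surrogates to Second Moments}

We use a standard form of Freedman's inequality~\cite{freedman}. If $\eta>0$ is fixed and $(Z_t)$ is a bounded adapted sequence with $\eta Z_t\le1$, then with probability at least $1-e^{-\ell}$,
\begin{equation}\label{eq:freedman}
\sum_tZ_t\le\sum_t\E_tZ_t+\eta\sum_t\E_tZ_t^2+\ell/\eta .
\end{equation}
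To see this, note that $e^z\le1+z+z^2$ for $z\le1$. So $\exp\sum_t(\eta Z_t-\eta\E_tZ_t-\eta^2\E_tZ_t^2)$ has mean at most one, and Markov's inequality applies.

We first bound the total prediction error of a surrogate.

\begin{lemma}\label{lem:online}
If dictionary $j$ represents $x_j$ at cost $H$, then with probability at least $1-e^{-\ell}$,
\[
\sum_{t=1}^T\Delta_{t,j}\le4B^2(H+42\ell)+4T/N_s .
\]
\end{lemma}

\begin{proof}
Drop the index $j$. Let $\nu$ be the representing distribution, $u=u_\nu$ and $u_t=u_{\nu_t}$. Define
\[
Z_t=\xi_t\,(u-u_t)(\theta^{(t)})-\xi_t^2/2 .
\]
Since $|f|\le B$, Hoeffding's lemma gives
\[
\ln\sum_f\nu_t(f)\,e^{\xi_tf(\theta^{(t)})/B^2}\le\frac{\xi_tu_t(\theta^{(t)})}{B^2}+\frac{\xi_t^2}{2B^2}.
\]
Hence $\KL(\nu\|\nu_t)-\KL(\nu\|\nu_{t+1})\ge Z_t/B^2$, and summing yields $\sum_tZ_t\le B^2H$.

Let $\bar x(\theta)=\psi_\theta(u(\theta))$. The link is nondecreasing and 1-Lipschitz, so $(\bar x-g_t)(u-u_t)\ge(\bar x-g_t)^2$. Using $|x-\bar x|\le1/T$ and $|u-u_t|\le2B$, we obtain
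\[
(x-g_t)(u-u_t)\ge(x-g_t)^2-(4+2B)/T .
\]
Also $\Delta_t\le\E_\theta(x-g_t)^2+1/N_s$. Therefore
\[
\E_tZ_t\ge\Delta_t/2-1/N_s-6B/T .
\]
Finally, $|Z_t|\le3B|\xi_t|\le6B$, so $\E_tZ_t^2\le9B^2\Delta_t$. Applying~\eqref{eq:freedman} to $-Z_t$ with $\eta=1/(36B^2)$ gives
\[
\frac12\sum_t\Delta_t-\frac T{N_s}-6B\le B^2H+\frac14\sum_t\Delta_t+36B^2\ell .
\]
Since $B,\ell\ge1$, the claim follows.
\end{proof}

The next lemma uses only that $g_t$ has entries in $[-1,1]$ and is determined before round $t$. It does not require different features to be independent.

\begin{lemma}\label{lem:moments}
Fix $V\ge0$. Except with probability $2(N+1)^2e^{-\ell}$,
\[
\max_j\sum_t\Delta_{t,j}\le V\quad\Longrightarrow\quad\|\widehat M-M\|_{\max}\le\frac{2\sqrt{(4V+1)\ell}+4\ell}{T}.
\]
\end{lemma}

\begin{proof}
Fix $j,j'$ and let $Z_t=(W_t-M)_{jj'}$. Then $\E_tZ_t=0$ and $|Z_t|\le4$. At $\theta^{(t)}$ we have $|X_jX_{j'}-g_{t,j}g_{t,j'}|\le|\xi_{t,j}|+|\xi_{t,j'}|$. The average over $\vartheta_1,\dots,\vartheta_T$ is conditionally independent of this difference and has variance at most $1/T$. Thus
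\[
\E_tZ_t^2\le2\Delta_{t,j}+2\Delta_{t,j'}+1/T ,
\]
and under the hypothesis these bounds sum to at most $4V+1$. Apply~\eqref{eq:freedman} to $\pm Z_t$ with $\eta=\min\{1/4,\sqrt{\ell/(4V+1)}\}$, and take a union bound over the entries.
\end{proof}

We say that Algorithm~\ref{alg} \emph{succeeds} if $|\bar c^\top\widetilde M\bar c-L(c)|\le\eps/2$ for all $\|c\|_1\le\gamma$. In that case $\hat c$ is $\eps$-optimal, and its MSE is known to within $\eps/2$.

\begin{lemma}\label{lem:general}
Algorithm~\ref{alg} succeeds with probability at least $1-\delta$ in each of the following cases.
\begin{enumerate}
\item[(a)] $T\ge KR^2\ell$, with arbitrary dictionaries and arbitrary noise.
\item[(b)] $T\ge K\bigl(RB\sqrt{(H+\ell)\ell}+R^2\ell/N_s\bigr)$, and every $x_j$ is represented at cost $H$.
\end{enumerate}
\end{lemma}

\begin{proof}
The matrix $M$ is positive semidefinite, so $\|\widetilde M-M\|_{\max}\le2\|\widehat M-M\|_{\max}$. As $\|\bar c\|_1\le1+\gamma$, the algorithm succeeds whenever $\|\widehat M-M\|_{\max}\le1/(4R)$.

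For (a), use Lemma~\ref{lem:moments} with $V=4T$. For (b), use it with the bound $V$ from Lemma~\ref{lem:online}, which gives
\[
\|\widehat M-M\|_{\max}=\cO\Bigl(\frac{B\sqrt{(H+\ell)\ell}}{T}+\sqrt{\frac{\ell}{TN_s}}\Bigr).
\]
The total failure probability is at most $(N+2(N+1)^2)e^{-\ell}\le\delta$.
\end{proof}

\subsection{A Dictionary for Arbitrary Local Noise}

\begin{lemma}\label{lem:dict}
Each neighbor has a dictionary of scale $e^2$ that represents its noisy expectation value at cost $\cO(\Lambda^2\ln G)$, for every local noise of strength $\Lambda$. The dictionary has $G^{\cO(\Lambda^2+\ln T)}$ elements per term $O_a$.
\end{lemma}

\begin{proof}
Since $\lambda_i\le2$, we may assume $\Lambda\le2G$. First let $O$ have a single term. Channels outside its light cone do not affect the expectation value, so we replace them by the identity. Then $\sum_i\lambda_i\le\Lambda$.

\emph{Step 1: one location.} Put $p_i=\min\{1,\Lambda\lambda_i\}$, so that $\sum_ip_i\le\Lambda^2$. If $p_i>0$, write
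\[
\cN_i=(1-p_i)\,\id+p_i\mathcal M_i,\qquad\mathcal M_i=\id+\mathcal L_i,\qquad\mathcal L_i=(\cN_i-\id)/p_i .
\]
We claim that $\|\mathcal M_i\|_\diamond\le1+\Lambda^{-2}$. If $p_i=1$, then $\mathcal M_i$ is a channel. Otherwise $\|\mathcal L_i\|_\diamond=1/\Lambda$. The map $e^{\mathcal L_i}$ is a channel, being a Poisson mixture of powers of $\cN_i$. The claim follows from
\[
\|\mathcal M_i-e^{\mathcal L_i}\|_\diamond\le e^{1/\Lambda}-1-1/\Lambda\le\Lambda^{-2}.
\]

\emph{Step 2: a finite alphabet.} Hermiticity-preserving maps on two qubits form a real space of dimension $256$. (One-qubit locations are treated in the same way, with a smaller alphabet.) Fix a cubic lattice in this space whose cells have diamond-norm diameter $\Lambda^{-2}$. Let $\kappa=1+2\Lambda^{-2}\le3$. Let $\cA$ consist of the lattice points of norm at most $\kappa$, each divided by $\kappa$. Then $|\cA|\le(K\Lambda^2)^{256}$, and every element of $\cA$ has diamond norm at most one. The map $\mathcal M_i$ is a convex combination of the vertices of its cell, so
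\begin{equation}\label{eq:decomp}
\cN_i=(1-p_i)\,\id+p_i\kappa\sum_{\mathcal E\in\cA}q_i(\mathcal E)\,\mathcal E
\end{equation}
for some distribution $q_i$. The coefficients in~\eqref{eq:decomp} are nonnegative and sum to $1+2p_i\Lambda^{-2}$.

\emph{Step 3: the whole circuit.} A \emph{pattern} $\sigma$ places elements of $\cA$ at some number $|\sigma|$ of locations and leaves the others noiseless. Let $h_\sigma(\theta)$ be the resulting expectation value of $O$. It is real, and $|h_\sigma|\le1$. Multiplying out~\eqref{eq:decomp} gives
\[
x=z\,\E_{\sigma\sim\nu'}h_\sigma,\qquad z=\prod_i(1+2p_i\Lambda^{-2})\le e^2,
\]
where under $\nu'$ location $i$ is occupied independently with probability at most $3p_i$. Hence $\E|\sigma|\le3\Lambda^2$ and $\E e^{|\sigma|}\le e^{6\Lambda^2}$. For $k_0=\lceil6\Lambda^2+2+\ln T\rceil$, Markov's inequality gives $\nu'(|\sigma|>k_0)\le e^{-2}/T$.

The dictionary consists of the functions $e^2h_\sigma$ with $|\sigma|\le k_0$ and the zero function. Set
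\[
\pi(\sigma)=\tfrac16(G|\cA|)^{-|\sigma|},\qquad\nu(\sigma)=e^{-2}z\,\nu'(\sigma),
\]
and give the remaining mass of both distributions to the zero function. Since $\sum_\sigma\pi(\sigma)\le(1+1/G)^G/6<1/2$, the zero function has prior mass at least $1/2$. We have $|x-u_\nu|\le1/T$, and clipping does not increase this error. Moreover,
\[
\KL(\nu\|\pi)\le\E_\nu\ln(1/\pi)\le\ln6+3\Lambda^2\ln(G|\cA|)=\cO(\Lambda^2\ln G).
\]

For several terms, take the disjoint union of their dictionaries, with prior $w_a\pi_a$ and weights $w_a\nu_a$ on part $a$. The error before clipping and the relative entropy are at most the $w$-averages of those of the parts.
\end{proof}

Lemmas~\ref{lem:general} and~\ref{lem:dict} give the formal version of Theorem~\ref{thm:inf1}.

\begin{theorem}\label{thm:upper}
Run Algorithm~\ref{alg} with the dictionaries of Lemma~\ref{lem:dict}. If the noise is local of strength $\Lambda$ and
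\begin{equation}\label{eq:main}
T\ge K\Bigl(R\bigl(\ell+\Lambda\sqrt{\ell\ln G}\bigr)+\frac{R^2\ell}{N_s}\Bigr),
\end{equation}
then $\hat c$ is $\eps$-optimal with probability at least $1-\delta$. The same conclusion holds for arbitrary noise if $T\ge KR^2\ell$.
\end{theorem}

For $\gamma\ge1$, the bound of \cite[Theorem 8]{nil} is of order $R^2\ell$, and the number of shots chosen there is of order $R$. With that number of shots, the right side of~\eqref{eq:main} is linear in $R$.

\subsection{Correlated and Non-Markovian Noise}

\begin{corollary}\label{cor:corr}
Let $\Lambda\ge1$. With suitable dictionaries, Theorem~\ref{thm:upper} extends to the following models.
\begin{enumerate}
\item[(a)] Pauli faults occur at the $G$ locations with an arbitrary joint distribution, and the expected number of faulty locations is at most $\Lambda$. Then~\eqref{eq:main} suffices with $\sqrt\Lambda$ in place of $\Lambda$.
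\item[(b)] Location $i$ applies a unitary $V_i$ to its qubits and to a shared environment that is initially uncorrelated with the input, and $\sum_i\|V_i-I\|\le\Lambda$. Then~\eqref{eq:main} suffices with its first term multiplied by $e^{30\Lambda}$.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $\sigma$ now range over patterns of nontrivial Pauli faults. For (a), $x=\E h_\sigma$ exactly. Use the functions $h_\sigma$ with prior $\frac16(15G)^{-|\sigma|}$, and put the remaining mass on zero. Then $B=1$ and $H\le\ln6+\Lambda\ln(15G)$.

For (b), expand $V_i=\sum_PP\otimes E_{i,P}$. Each $E_{i,P}$ is a normalized partial trace of $PV_i$, so $\|E_{i,I}\|\le1$ and $\|E_{i,P}\|\le\|V_i-I\|$ for $P\ne I$. Let $U_\sigma$ be the ideal neighbor with the Pauli operators $\sigma$ inserted, and let $b_\sigma$ be the product of $\|V_i-I\|$ over the occupied locations. Then
\[
x=\operatorname{Re}\sum_{\sigma,\sigma'}\beta_{\sigma\sigma'}h_{\sigma\sigma'},\qquad h_{\sigma\sigma'}=\tr(OU_\sigma\rho_{\rm in}U_{\sigma'}^\dagger),\qquad|\beta_{\sigma\sigma'}|\le b_\sigma b_{\sigma'},
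\]
where the coefficients do not depend on $\theta$ and $|h_{\sigma\sigma'}|\le1$. We have $\sum_\sigma b_\sigma\le e^{15\Lambda}$ and $\sum_\sigma|\sigma|b_\sigma\le15\Lambda e^{15\Lambda}$. So for $B=2e^{30\Lambda}$, the function $x$ is a convex combination of zero, $\pm B\operatorname{Re}h_{\sigma\sigma'}$ and $\pm B\operatorname{Im}h_{\sigma\sigma'}$, in which $|\sigma|+|\sigma'|$ has mean at most $30\Lambda$. Give prior mass $1/2$ to zero and distribute the rest in proportion to $(15G)^{-|\sigma|-|\sigma'|}$. Then $H=\cO(\Lambda\ln G)$. In both cases Lemma~\ref{lem:general} applies.
\end{proof}

\section{Computational Cost}\label{app:cost}

In this section the input is a product state, the fixed gates are Clifford gates, and the $O_a$ are at most $G$ signed Pauli strings. Polynomial time means polynomial in $N$, $G$, $T$ and the circuit size. The last two steps of Algorithm~\ref{alg} are convex programs, and solving them to inverse-polynomial precision only changes constants.

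Each function $h_\sigma$ in Lemma~\ref{lem:dict} expands into at most $256^{k_0}$ Pauli expectation values of a Clifford circuit. The running time for general local noise is therefore $G^{\cO(\Lambda^2+\ln T)}$ times a polynomial. For Pauli noise, a nonlinear link gives a much smaller dictionary.

\begin{theorem}\label{thm:pauli}
Let the noise be local of strength $\Lambda$ and consist of Pauli channels with $\lambda_i\le1/2$. Suppose that $X_j=\sum_aw_aX_{j,a}$, where the empirical mean $X_{j,a}$ of each term is recorded and uses at least $N_s$ shots. Commuting terms may share shots. Put $\ell'=\ell+\ln G$. If
\[
T\ge K\bigl(R\Lambda\ell'+R^2\ell'/N_s\bigr),
\]
then an $\eps$-optimal estimator can be computed in polynomial time with probability at least $1-\delta$.
\end{theorem}

\begin{proof}
Fix $j$ and $a$. For $\theta\in\Theta$, propagate $O_a$ backward through the Clifford circuit $C_j(\theta)$. Let $\varphi_{i,Q}(\theta)\in\{0,1\}$ indicate that its restriction to location $i$ is the nontrivial Pauli operator $Q$. This indicator vanishes outside the light cone. We have $\cN_i(Q)=e^{-r_{i,Q}}Q$ with $0\le r_{i,Q}\le-\ln(1-\lambda_i)\le2\lambda_i$. The noisy and ideal expectation values of the term are thus related by
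\[
x_{j,a}=y_{j,a}\exp\Bigl(-\sum_{i,Q}r_{i,Q}\varphi_{i,Q}\Bigr),
\]
and the rates in the light cone sum to at most $30\Lambda$.

Let $s(\theta)\in\{\pm1\}$ be the sign of $y_{j,a}(\theta)$, with $s=1$ at zero. Take the functions $-30\Lambda s\varphi_{i,Q}$ and the zero function, with the uniform prior and the link
\[
\psi_\theta(u)=y_{j,a}(\theta)\exp\bigl(\min\{s(\theta)u,0\}\bigr).
\]
This link is nondecreasing and 1-Lipschitz. The dictionary has scale $30\Lambda$, represents $x_{j,a}$ exactly at cost $\ln(15G+1)$, and can be evaluated in polynomial time.

Run the update separately for each pair $(j,a)$ on the data $X_{j,a}$, and use $g_{t,j}=\sum_aw_ag_{t,j,a}$ in $W_t$. By convexity, $\Delta_{t,j}\le\sum_aw_a\Delta_{t,j,a}$. Apply Lemma~\ref{lem:online} to all pairs with $\ell'$ in place of $\ell$, and finish as in Lemma~\ref{lem:general}(b).
\end{proof}

\begin{corollary}
In Theorem~\ref{thm:pauli}, suppose that the neighbors are obtained by inserting Pauli gates without changing the noise, and that $N_s\ge16R$. Then it suffices to execute $\cO(R\Lambda\ell')$ training circuits and none of their neighbors.
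\end{corollary}

\begin{proof}
Pauli gates commute with Pauli channels and can be moved to the end of a Clifford circuit. As observed in \cite[Appendix F]{nil}, $x_{j,a}(\theta)$ is therefore the noisy value of $O_a$ on the training circuit itself, up to an efficiently computable sign. Use the correspondingly signed empirical means as features. They have the correct conditional means and variances at most $1/N_s$, so their moment matrix $M'$ satisfies $\|M'-M\|_{\max}\le2/N_s\le1/(8R)$. The preceding proof, with a larger $K$, gives $\|\widehat M-M'\|_{\max}\le1/(8R)$. Hence $\|\widehat M-M\|_{\max}\le1/(4R)$.
\end{proof}

\section{Optimality of the Training-Set Size}\label{app:lower}

From now on $\gamma=2$, the accuracy $\eps$ is below a small absolute constant, and $N\ge\eps^{-3}$. A learner knows the ideal circuits, the noise locations and all parameters. It receives a 2-design training set, including the angles. It \emph{solves} a class of instances if on each of them it returns an $\eps$-optimal estimator with probability at least $2/3$. Its running time is unrestricted.

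\subsection{Hard Instances}

Set
\[
n=N-1,\qquad k=\lfloor2^{-16}/\eps\rfloor,\qquad h=\lfloor n/k\rfloor\ge\sqrt N,\qquad\tau=\frac1{8k}.
\]
Note that $4\sqrt\eps\le\tau\sqrt k/8$. Fix $k$ disjoint groups of $h$ coordinates in $[n]$. A \emph{message} $s\in[h]^k$ selects one coordinate in each group, and $\mathbf 1_s\in\{0,1\}^n$ is its indicator vector. Below, $\mathsf H$ and $\mathsf I$ denote entropy and mutual information in nats.

\begin{lemma}\label{lem:fano}
Let $s$ be a uniform message. Suppose that from a random variable $D$ and independent randomness one can compute $\hat v$ such that $\|\hat v-\tau\mathbf 1_s\|_2\le\tau\sqrt k/4$ with probability at least $2/3$. Then $\mathsf I(s;D)\ge\frac k8\ln N$.
\end{lemma}

\begin{proof}
In each group, guess the coordinate at which $\hat v$ is largest. A wrong guess contributes at least $\tau^2/2$ to the squared error, so on the stated event at most $k/8$ guesses are wrong. The probabilities $p_i$ of guessing $s_i$ correctly therefore sum to at least $\frac23\cdot\frac78k\ge k/2$. By independence of the $s_i$ and Fano's inequality,
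\[
\mathsf I(s;D)\ge\sum_i\mathsf I(s_i;D)\ge\sum_i(p_i\ln h-\ln2)\ge k\bigl(\tfrac14\ln N-\ln2\bigr)\ge\tfrac k8\ln N .\qedhere
\]
\end{proof}

We next construct circuits in which each training point reveals only one linear measurement of a hidden vector $v$, while a good estimator reveals a whole block of $v$.

\begin{lemma}\label{lem:hard}
Let $\cB\subseteq[d]$ have size $n$. Let $v\in[0,\infty)^d$ satisfy $\|v\|_2^2\le1/50$ and $\|v_\cB\|_1\le1/4$. There is an instance with $N$ neighbors, $d+1$ noise locations and $\sum_i\lambda_i\le\frac32\|v\|_1+\frac13$ that has the following properties for every $N_s$.
\begin{enumerate}
\item[(a)] The ideal circuits do not depend on $v$. Their angles are $(\phi,\theta_1,\dots,\theta_d)$, and at a training point each $\theta_i$ determines a uniform sign $\chi_i$.
\item[(b)] The label and features of a training circuit can be sampled knowing only $\phi$, $\chi_\cB$ and $u=\langle v,\chi\rangle$.
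\item[(c)] From any $\eps$-optimal $c$ one can compute $\hat v$ with $\|\hat v-v_\cB\|_2\le4\sqrt\eps+0.01\|v_\cB\|_2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Qubit $0$ starts in $|+\rangle$ and is rotated by $R_z(\phi)$. Each qubit $i\in[d]$ starts in $R_y(-\pi/4)|0\rangle$ and is rotated by $R_y(\theta_i)$. At training angles this gives $\langle Z_i\rangle=\cos(\theta_i-\pi/4)=\chi_i/\sqrt2$ with a uniform sign $\chi_i$. Then, for each $i$, apply two consecutive CNOT gates from qubit $0$ to qubit $i$. The observable is Pauli $X$ on qubit $0$, so $y=\cos\phi$. One neighbor, indexed by $\circ$, is the circuit itself. Neighbor $j\in\cB$ inserts $S^\dagger$ on qubit $j$ between its two CNOT gates.

The noise between the CNOT gates on qubit $i$ is the rotation $R_z(\beta_i)$, where $\beta_i=\arctan(\sqrt2\tan v_i)$. Its diamond distance from the identity is at most $\beta_i\le\frac32v_i$. Together with the CNOT gates it acts as $e^{-\ii\beta_iZ_0Z_i/2}$. It therefore multiplies the coherence $\langle X\rangle+\ii\langle Y\rangle$ of qubit $0$ by
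\[
\cos\beta_i+\frac{\ii\chi_i}{\sqrt2}\sin\beta_i=\rho_i\,e^{\ii v_i\chi_i},\qquad\rho_i=(1+\sin^2v_i)^{-1/2}.
\]
Note that $1\ge\prod_i\rho_i\ge e^{-\|v\|_2^2/2}\ge0.99$. In neighbor $j$, let the noise at the inserted gate be $R_z(\beta_j')$ instead, where $\beta'_j=\arctan(\tan v_j/\sqrt2)\le v_j$. Since $S^\dagger$ equals $R_z(-\pi/2)$ up to a phase, the $j$-th factor becomes
\[
\sin\beta_j'-\frac{\ii\chi_j}{\sqrt2}\cos\beta_j'=\frac{-\ii\chi_j}{\sqrt2}\,\frac{\cos\beta_j'}{\cos v_j}\,e^{\ii v_j\chi_j}.
\]
The modulus of the final coherence is thus the same at all training angles. It lies in $[0.99,1]$ for neighbor $\circ$ and in $[0.70,0.72]$ for the others. A last dephasing channel on qubit $0$, of diamond distance at most $1/3$ from the identity, reduces it to $1/\sqrt2$ and $1/2$ respectively. We obtain
\[
x_\circ=\tfrac1{\sqrt2}\cos(\phi+u),\qquad x_j=\tfrac12\chi_j\sin(\phi+u)\quad(j\in\cB).
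\]
Outcomes are $\pm1$, so these means determine the law of the features. This proves (a) and (b).

For (c), put $\omega=1+7/N_s\in[1,8]$ and $P=\prod_i\cos v_i\in[0.99,1]$. Averaging first over $\phi$ shows that distinct features are orthogonal and that
\[
\E X_j^2=\frac\omega8,\qquad\E X_jy=\frac{\E[\chi_j\sin u]}4=\frac{P\tan v_j}4,\qquad\E X_\circ^2\ge\frac14,\qquad\E X_\circ y=\frac P{2\sqrt2}.
\]
The unconstrained minimizer has $c_j^*=2P\tan v_j/\omega$ and $0\le c_\circ^*\le\sqrt2$. Since $v_j\le\tan v_j\le1.01v_j$, its $\ell_1$ norm is below $2$, so it is feasible. Every $\eps$-optimal $c$ thus satisfies $\frac\omega8\|c_\cB-c^*_\cB\|_2^2\le\eps$. For $\hat v=\omega c_\cB/2$ this gives $\|\hat v-P\tan v_\cB\|_2^2\le2\omega\eps\le16\eps$. Finally, $|P\tan v_j-v_j|\le0.01v_j$.
\end{proof}

\subsection{The Minimax Rate}

We can now prove the formal version of Theorem~\ref{thm:inf2}.

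\begin{theorem}\label{thm:lower}
Let $\Lambda\ge1$ and $1\le N_s\le\infty$. Let $T^*$ be the least training-set size with which some learner solves all instances that have $N$ neighbors, $G\le N^2$ and local noise of strength $\Lambda$. Then
\[
T^*=\Theta\Bigl(\frac{\ln N}{\eps}\,\min\Bigl\{\Lambda+\frac1{N_s\eps},\ \frac1\eps\Bigr\}\Bigr).
\]
\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{thm:upper}. For the lower bound it is enough to show that every learner solving the class satisfies both
\[
T=\Omega\Bigl(\min\Bigl\{\Lambda,\frac1\eps\Bigr\}\frac{\ln N}\eps\Bigr)\qquad\text{and}\qquad T=\Omega\Bigl(\frac{\ln N}{N_s\eps^2}\Bigr).
\]

\emph{The noise-strength term.} Let $J=\min\{\lfloor\Lambda\rfloor,k\}$ and $d=Jn$, and split $[d]$ into blocks $\cB_1,\dots,\cB_J$ of size $n$. Fix a number $Q$ of scales. Draw independent uniform messages $s_{b,q}$ for $b\le J$ and $q\le Q$, and let $z_q\in\{0,1\}^d$ equal $\mathbf 1_{s_{b,q}}$ on block $b$. For $r\le Q$ define
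\[
v^{(r)}=\tau\sum_{q=r}^Q10^{\,r-q}z_q .
\]
On block $b$, this vector has $\ell_1$ norm at most $5/36$ and $\ell_2$ norm at most $\frac{10}9\tau\sqrt k$. Its $\ell_2$ distance from $\tau\mathbf 1_{s_{b,r}}$ on that block is at most $\frac19\tau\sqrt k$. Also $\|v^{(r)}\|_2^2\le\frac{100}{81}\cdot\frac J{64k}\le\frac1{50}$. Lemma~\ref{lem:hard} thus applies to every pair $(v^{(r)},\cB_b)$. The resulting instance has $\sum_i\lambda_i\le\frac5{24}J+\frac13\le\Lambda$ and $Jn+1\le N^2$ noise locations.

Draw one set $A$ of $T$ training angle vectors, independently of the messages. Let $U=(\langle v^{(1)},\chi^{(t)}\rangle)_{t\le T}$ and $D_r=(A,U,z_1,\dots,z_{r-1})$. From $D_r$ one can compute
\[
\langle v^{(r)},\chi^{(t)}\rangle=10^{\,r-1}\Bigl(U_t-\tau\sum_{q<r}10^{\,1-q}\langle z_q,\chi^{(t)}\rangle\Bigr).
\]
By Lemma~\ref{lem:hard}(b), one can then simulate a training set for the instance $(v^{(r)},\cB_b)$, for any $b$, and run the learner on it. By part (c), with probability at least $2/3$ this yields a vector within distance
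\[
\Bigl(\frac18+\frac1{90}+\frac19\Bigr)\tau\sqrt k\le\frac{\tau\sqrt k}4
\]
of $\tau\mathbf 1_{s_{b,r}}$. Lemma~\ref{lem:fano} and independence of the messages give
\[
\mathsf I(z_r;U\mid A,z_1,\dots,z_{r-1})=\mathsf I(z_r;D_r)\ge\sum_{b=1}^J\mathsf I(s_{b,r};D_r)\ge\frac{Jk}8\ln N .
\]
By the chain rule, the left sides sum over $r$ to at most $\mathsf H(U)$. Each $U_t$ is an integer multiple of $\tau10^{1-Q}$ of absolute value at most $\frac{10}9Jk\tau$, so it takes at most $Jk\,10^Q$ values. Hence
\[
T\ln(Jk\,10^Q)\ge\frac{QJk}8\ln N .
\]
Letting $Q\to\infty$ gives $T\ge Jk\ln N/(8\ln10)$, which is the first bound.

\emph{The shot-noise term.} Let $N_s<\infty$. Take one qubit in $|0\rangle$, one gate $R_z(\theta)$ and $O=Z$, so that $y=1$. Let $\mathcal S\subseteq[N]$ contain each index independently with probability $N^{-1/2}$. Neighbor $j$ is the same circuit with a bit-flip channel for which $x_j=\frac14+3\eps$ if $j\in\mathcal S$, and $x_j=\frac14$ otherwise. This noise is local of strength one, and
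\[
L(c)=\Bigl(1-\sum_jc_jx_j\Bigr)^2+\frac1{N_s}\sum_jc_j^2(1-x_j^2).
\]
Since $\E|\mathcal S|=\sqrt N\ge\eps^{-3/2}$, we have $|\mathcal S|\ge4/\eps$ with probability at least $5/6$. In that case, spreading weight $2$ evenly over $\mathcal S$ gives $L\le(\frac12-6\eps)^2+\eps$. A feasible $c$ with $\sum_{j\in\mathcal S}|c_j|\le1$ has $L(c)\ge(\frac12-3\eps)^2$, and so is not $\eps$-optimal. The learner's output therefore satisfies $\E\sum_{j\in\mathcal S}|\hat c_j|\ge\frac23-\frac16=\frac12$.

Let $\zeta_j$ be the likelihood ratio of the $TN_s$ outcomes of neighbor $j$, for $j\in\mathcal S$ against $j\notin\mathcal S$. Given all outcomes, the probability that $j\in\mathcal S$ is at most $2N^{-1/2}\zeta_j$. Let $\E_0$ denote expectation given $j\notin\mathcal S$. Under $\E_0$, the ratio for one shot has mean one and differs from one by at most $4\eps$. Thus $\E\zeta_j^4\le\E_0\zeta_j^5\le e^{\cO(TN_s\eps^2)}$. Using $\|\hat c\|_1\le2$, we get
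\[
\frac12\le4N^{-1/2}\,\E\max_j\zeta_j\le4N^{-1/2}\bigl(N\E\zeta_1^4\bigr)^{1/4}\le4N^{-1/4}e^{\cO(TN_s\eps^2)} .
\]
This is the second bound.
\end{proof}

The exponent one is also necessary in the setting of Theorem~\ref{thm:pauli}.

\begin{corollary}
For $4/\eps\le N_s\le\infty$, solving all one-qubit instances with independent bit-flip noise of strength one and weight-1 Pauli neighbors requires $T=\Omega(\ln N/\eps)$.
\end{corollary}

\begin{proof}
We repeat the first argument above with $J=1$, using the following instance in place of Lemma~\ref{lem:hard}. Let $v=v^{(r)}$. The number $\alpha=\|v\|_1\le5/36$ does not depend on the messages, and $\|v\|_2^2=\cO(\eps)$.

Apply $R_z(\theta_0),\dots,R_z(\theta_n)$ to $|+\rangle$ and measure Pauli $X$. Before gate $i\ge1$, a bit flip occurs with probability $(1-e^{-2v_i})/2$, so $\sum_i\lambda_i\le2\alpha<1$. Neighbor $\circ$ is the circuit itself, and neighbor $j$ inserts Pauli $X$ before gate $j$. Put $\chi_i=1$ if $\theta_i+\dots+\theta_n\in\pi\mathbb Z$, and $\chi_i=-1$ otherwise. The backward-propagated observable at location $i$ is $\pm X$ in the first case and $\pm Y$ in the second. With $u=\langle v,\chi\rangle$, it follows that $x_\circ=ye^{u-\alpha}$ and $x_j=\chi_jx_\circ$. So the data can be simulated from the angles and $u$.

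The signs $\chi_i$ and the bit $y^2$ are independent and uniform. Hence $L_\infty(c)\le L(c)\le L_\infty(c)+\|c\|_2^2/N_s$, where
\[
L_\infty(c)=\tfrac12\E\Bigl(e^{u-\alpha}\bigl(c_\circ+\textstyle\sum_jc_j\chi_j\bigr)-1\Bigr)^2 .
\]
The vector $c'=e^\alpha(1,-v)$ is feasible and has $\|c'\|_2^2\le2$. Since $|e^u(1-u)-1|\le u^2$ for $|u|\le\alpha$, we get $L(c')\le\frac32\|v\|_2^4+\eps/2\le\eps$. An $\eps$-optimal $c$ thus has $L(c)\le2\eps$. The triangle inequality in $L^2$ gives $e^{-2\alpha}\|c-c'\|_2/\sqrt2\le(1+\sqrt2)\sqrt\eps$. So $\hat v=-e^{-\alpha}(c_1,\dots,c_n)$ satisfies $\|\hat v-v\|_2\le e^\alpha(2+\sqrt2)\sqrt\eps\le4\sqrt\eps$, which replaces Lemma~\ref{lem:hard}(c).
\end{proof}

\section{Training without the Circuit Angles}\label{app:blind}

We keep the conventions of Appendix~\ref{app:lower} and prove the formal version of Theorem~\ref{thm:inf3}. The idea is that a few coherent errors of geometrically increasing size look like smooth random noise to a learner who cannot see the angles.

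\begin{theorem}
For every $N_s\le\infty$, an angle-blind learner that solves all instances with $N$ neighbors, $G\le N^2$ and local noise of strength one needs $T=\Omega(\ln N/\eps^2)$.
\end{theorem}

\begin{proof}
Let $m_0$ be the power of two in $(k/4,k/2]$, and let $s$ be a uniform message. Put $v_\cB=\tau\mathbf 1_s$. Append three further coordinates of value $\tau2^r$ for each integer $0\le r<\log_2m_0$. Then $\|v\|_1\le5/16$ and $\|v\|_2^2\le\frac1{64k}+\frac1{256}\le\frac1{50}$. Lemma~\ref{lem:hard} gives an instance with $\sum_i\lambda_i\le1$. By Lemmas~\ref{lem:hard}(c) and~\ref{lem:fano}, the table $D$ of features and labels satisfies $\mathsf I(s;D)\ge\frac k8\ln N$.

We now bound the information in one row. Let $n_+$ count the positive signs among the $k$ coordinates selected by $s$. Then $u$ is a fixed affine function of $n_++Y$. Here $Y$ comes from the appended coordinates and is a sum of three independent uniform variables on $\{0,\dots,m_0-1\}$. Let $p$ be its mass function on $\mathbb Z$. By Lemma~\ref{lem:hard}(b), the information about $s$ in one row is at most
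\[
\mathsf I(s;n_++Y\mid\phi,\chi_\cB)\le\mathsf H(n_++Y)-\mathsf H(Y)=\sum_{z\in\mathbb Z}\Ent[p(z-n_+)],
\]
where $\Ent[F]=\E[F\ln F]-\E F\ln\E F$.

The logarithmic Sobolev inequality on the uniform cube $\{\pm1\}^k$~\cite{gross} states that $\Ent[f^2]\le\frac12\sum_i\E(f(\chi)-f(\chi^{\oplus i}))^2$, where $\chi^{\oplus i}$ has coordinate $i$ flipped. A flip changes $n_+$ by one. So the last sum is at most
\begin{equation}\label{eq:lsi}
\frac k2\sum_z\bigl(\sqrt{p(z)}-\sqrt{p(z-1)}\bigr)^2 .
\end{equation}

The generating function of the second differences of $p$ is $m_0^{-3}(1-t^{m_0})^2(1+t+\dots+t^{m_0-1})$. They are therefore bounded in absolute value by $\kappa_0=2/m_0^3$. Suppose that $b=p(z)-p(z-1)>0$, and let $r=\lceil b/\kappa_0\rceil$. Then
\[
p(z)\ge p(z)-p(z-r)\ge rb-\kappa_0\frac{r(r-1)}2\ge\frac{rb}2\ge\frac{b^2}{2\kappa_0}.
\]
Hence $\sqrt{p(z)}-\sqrt{p(z-1)}\le b/\sqrt{p(z)}\le\sqrt{2\kappa_0}$. The case $b<0$ is symmetric. At most $3m_0$ terms of~\eqref{eq:lsi} are nonzero, so~\eqref{eq:lsi} is at most $6k/m_0^2\le96/k$.

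The rows are independent given $s$, so $\mathsf I(s;D)\le96T/k$. We conclude that $T\ge k^2\ln N/768$.
\end{proof}

\end{document}
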